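\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Db}{\overline{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Nr}{N_{\mathrm{rec}}}
\newcommand{\Nw}{N_{\mathrm{wt}}}
\newcommand{\Qr}{Q_{\mathrm{rec}}}
\newcommand{\Qd}{Q_{\mathrm{det}}}
\newcommand{\Qt}{Q_{\mathrm{test}}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}

\title{Multiple Planted Bicliques Beyond $\sqrt n$:\\
The SQ Phase Diagram and a Gap Between Queries and Samples}
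\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the statistical query (SQ) complexity of the row-mixture model with $t$ disjoint planted bicliques, each occupying $k$ of $n$ columns. Mosievskiy and Reyzin proved a quasi-polynomial lower bound for $kt\le n^{1/2-\delta}$, and conjectured that for $k\ll\sqrt n\ll kt$ the detection threshold is $tk^2\approx n$.

Our main result covers all $t\le n/k$ and all $\log_2 n\le k\le n^{1-\eps}$, for any fixed $\eps>0$. We define a threshold $\Nr$, of order $n^2/k^2$ for $k\le\sqrt n$ and of order $nt/k$ for $k\ge4\sqrt{n\ln n}$. Whenever $n^{1+\eps}/(kt)\le N\le n^{-\eps}\Nr$, the number of queries to $\VSTAT(N)$ that is necessary and sufficient to find one plant is
\[
\exp\Bigl(\Theta\Bigl(\bigl(1+\tfrac{n}{kN}\bigr)\log^2n\Bigr)\Bigr).
\]
Polynomially many queries suffice for $N\ge100\Nr$, and no number suffices for $N\le n/(kt)$. Detection obeys the same bounds until $N$ comes within a constant factor of the point where one query about row weights succeeds. We also prove the conjecture in the SQ model: for $N=n$, $k\to\infty$ and $k=o(\sqrt n)$, the cost of detection drops from superpolynomially many queries to one at $tk^2=(2+o(1))n$.

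As a complementary result, we show that SQ bounds overstate the difficulty of this model above $\sqrt n$. For $k\ge8\sqrt{n\ln n}$ and $t\ge n^{\eps}$, a polynomial-time algorithm finds all plants from $O((n/k)\log n)$ actual rows. An SQ algorithm with polynomially many queries needs a sample parameter larger by a factor $t^{1-o(1)}$.
\end{abstract}

\section{Introduction}

Planted subgraph problems are a standard source of gaps between what can be inferred and what can be inferred efficiently. For planted clique~\cite{Jerrum,Kucera}, polynomial-time algorithms are known only at size $\Omega(\sqrt n)$~\cite{AKS}. Feldman et al.~\cite{FGRVX} gave unconditional evidence for this barrier in the statistical query model of Kearns~\cite{Kearns}. They view the rows of a bipartite adjacency matrix as independent samples. An algorithm asks for the mean of a function of one row, and the oracle $\VSTAT(N)$ replies with the accuracy of $N$ samples. The choice $N=n$ corresponds to an $n\times n$ matrix.

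Mosievskiy and Reyzin~\cite{MR} asked how this picture changes when there are $t$ disjoint plants of size $k$, and whether the total size $kt$ then takes over the role of $k$. For $\log^2n\ll kt=O(n^{1/2-\delta})$, they proved that detection needs $n^{\Omega(\log n)}$ queries to $\VSTAT(\Theta(n^{2-\delta}/k^2))$. For $k\ll\sqrt n\ll kt$, they conjectured that the detection threshold is $tk^2\approx n$. We determine how far their SQ bound can be extended.
\begin{itemize}[leftmargin=2em,nosep]
\item \textbf{Statistical queries.} We prove lower bounds that allow $kt=n$ and $k\gg\sqrt n$, and that become exponential in a power of $n$ at low accuracy. Away from the phase boundaries, we match them up to a constant factor in the exponent.
\item \textbf{Samples.} For many plants of size well above $\sqrt n$, we show that comparing pairs of rows beats every SQ algorithm with polynomially many queries by a polynomial factor in sample size.
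\end{itemize}
All of our lower bounds are unconditional and concern the SQ model. We do not address the Sum-of-Squares result of~\cite{MR}.

\subsection{Main result (SQ): the phase diagram}

Fix $\eps>0$, let $\log_2n\le k\le n^{1-\eps}$, and let $kt\le n$. Section~\ref{sec:prelim} defines two thresholds from the distribution of the Hamming weight of a row. Outside a narrow window around $k=\sqrt n$, they have the following orders.
\begin{center}
\begin{tabular}{l|cc}
 & $\Nr$ & $\Nw$\\ \hline
$k\le\sqrt n$ & $n^2/k^2$ & $n^3/(k^4t^2)$\\
$k\ge4\sqrt{n\ln n}$ & $nt/k$ & $n/(kt)$
\end{tabular}
\end{center}
Theorem~\ref{thm:phase}, which also holds inside that window, gives the cost of finding one plant.
\begin{center}
\begin{tabular}{l|l}
sample parameter & queries to $\VSTAT(N)$\\ \hline
$N\ge100\Nr$ & at most $n^2$\\
$n^{1+\eps}/(kt)\le N\le n^{-\eps}\Nr$ & $\exp\bigl(\Theta\bigl((1+\frac n{kN})\log^2n\bigr)\bigr)$\\
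$N\le n/(kt)$ & no number suffices
\end{tabular}
\end{center}
The same table describes detection as long as $N\le\Nw/4$. Once $N>4\Nw$, a single query detects.

For $N=n$ and $k\le\sqrt n$, the condition $N=\Theta(\Nw)$ reads $tk^2=\Theta(n)$, as conjectured in~\cite{MR}. Theorem~\ref{thm:square} locates this transition at $tk^2=(2+o(1))n$ when $k\to\infty$ and $k=o(\sqrt n)$.

Two features of the diagram have no counterpart for a single plant. The first is the exponential phase. For $t=1$, already $n^{O(\log n)}$ queries to $\VSTAT(25n/k)$ suffice~\cite{FGRVX}, and nothing is possible for $N\le n/k$. With many plants, a range $n/(kt)\ll N\ll n/k$ opens up in which a query is useful only if it guesses parts of about $n/(kN)$ plants at once. For example, take $k=n^{0.4}$ and $t=n^{0.5}$. A constant-factor increase in $N$, near $n^{0.4}$, then lowers the cost of detection from $\exp(\Theta(n^{0.2}\log^2n))$ queries to one. The second feature appears above $\sqrt n$: the value of $N$ needed to find even one plant with polynomially many queries grows linearly with $t$, up to logarithmic factors.

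The closest earlier SQ bounds are those of~\cite{FGRVX} and~\cite{MR}. Both use statistical dimension with average correlation, which for this family is at most $n^{O(\log n)}$ and so cannot reach the exponential phase (Remark~\ref{rem:sda}). In other models, Kothari et al.~\cite{KVWX} showed that recovering many disjoint cliques of size $k\le n^{1/2-\Omega(1)}$ is hard under the planted clique hypothesis, and they observed that detection can be much easier than recovery. Low-degree lower bounds are known for multiple Gaussian submatrices~\cite{DHB} and for multiple cliques with Gaussian edge weights~\cite{CPR}. The latter agree with the threshold $tk^2\approx n$ at polynomial scale. The general transfer from low-degree bounds to SQ bounds~\cite{BBHLS} also passes through statistical dimension.

\subsection{Complementary result (samples): comparing two rows}

Let $k\ge8\sqrt{n\ln n}$ and $t\ge n^\eps$. Two rows from the same plant then have a visibly large inner product, but a statistical query sees only one row at a time. Theorem~\ref{thm:gap} shows that this restriction is costly. The gap is easiest to state when the plants cover all columns, so that $kt=n$. In that case $O(t\log n)$ rows suffice to recover every plant in polynomial time. Moreover, $O(\sqrt t)$ rows suffice to tell the model from a null in which every row receives its own random $k$-set. Both tasks require $n^{\Omega(\log n)}$ queries to $\VSTAT(t^{2-\eps})$.

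The algorithm is the familiar common-neighbor test, used for multiple cliques in~\cite{KVWX}; the new part is the lower bound. Polynomial gaps between SQ algorithms and sample-based algorithms were already known for planted constraint satisfaction~\cite{FPV} and tensor PCA~\cite{DH}. Our example places one inside the planted biclique model.

\section{An SQ Lower Bound for Any Number of Planted Bicliques}\label{sec:lower}

We show that the mean of any fixed query is concentrated when the planting is chosen at random. Feldman, Perkins and Vempala~\cite{FPV} used concentration of this kind for planted satisfiability. As in their work and in~\cite{FGRVX,Feldman}, the oracle then answers according to a reference distribution. Ours is the average of all planted distributions.

The proof has two main steps. For one block, we condition on the weight of the row and apply hypercontractivity on the resulting slice of the cube. This removes the restriction $k\le\sqrt n$. We then pass to $t$ disjoint blocks by a Brascamp--Lieb inequality for permutations~\cite{CLL,BCLM}, which is valid even when the blocks cover $[n]$.

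\subsection{Model and SQ preliminaries}\label{sec:prelim}

\subsubsection{Model}

Throughout, $kt\le n$, and we write
\[
L:=n/k,\qquad p:=kt/n=t/L.
\]
Let $|x|$ be the Hamming weight of $x\in\{0,1\}^n$, and let $(a)_d=a(a-1)\cdots(a-d+1)$. \emph{Slice $w$} is the set $\{x:|x|=w\}$ with the uniform distribution.

\begin{definition}[row mixture~\cite{MR}]
A \emph{planting} $S=(S_1,\dots,S_t)$ consists of $t$ disjoint $k$-subsets of $[n]$, called \emph{blocks}. Let $D_0$ be uniform on $\{0,1\}^n$, and let $U_A$ be uniform on the rows with $x_v=1$ for all $v\in A$. Define
\[
D_S:=(1-p)D_0+\frac1L\sum_{i=1}^tU_{S_i},\qquad U:=\E_AU_A,\qquad \Db:=\E_SD_S=(1-p)D_0+pU.
\]
Here and below, random $k$-sets $A$ and random plantings $S$ are uniform.
\end{definition}

\begin{definition}[VSTAT oracle, in the form used in~\cite{MR}]
Let $N\ge1$. A \emph{query} is a function $f:\{0,1\}^n\to[0,1]$. A number $v$ is a \emph{valid answer} for $D$ if
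\[
|v-\E_Df|\le\tau_D(f):=\max\bigl\{1/N,\ \sqrt{\Var_D(f)/N}\bigr\}.
\]
The oracle $\VSTAT(N)$ may return any valid answer.
\end{definition}

The oracle of~\cite{FGRVX} has at least this tolerance, so our lower bounds apply to it too. We consider three tasks.
\begin{enumerate}[leftmargin=2em,nosep]
\item \emph{Recovery}: the input is some $D_S$, and the goal is to output one of the blocks.
\item \emph{Detection}: decide whether the input is $D_0$ or some $D_S$.
\item \emph{Weight-matched testing}: decide whether the input is $\Db$ or some $D_S$.
\end{enumerate}
Let $\Qr,\Qd,\Qt$ be the least numbers of queries with which a randomized adaptive algorithm solves these tasks with probability at least $2/3$, on every input and against every valid oracle. The value is $\infty$ if no algorithm does.

\subsubsection{Parameters}

Let $\nu_0$ be the law of $\mathrm{Bin}(n,1/2)$ and $\nu_1$ the law of $k+\mathrm{Bin}(n-k,1/2)$. These are the laws of $|x|$ under $D_0$ and under every $U_A$. Hence $|x|$ has law $\mu:=(1-p)\nu_0+p\nu_1$ under every $D_S$. Each of $D_0$, $U$ and $\Db$ is uniform on every slice. Set
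\[
\kappa:=\sum_{w\ge k}\frac{\nu_1(w)^2}{\mu(w)},\qquad
\Delta:=\sum_w\frac{(\mu(w)-\nu_0(w))^2}{\mu(w)+\nu_0(w)},\qquad
\Nr:=\frac{L^2}{\kappa},\qquad \Nw:=\frac1\Delta .
\]
The factor $\kappa$ measures the gain from favoring rows whose weight suggests that they are planted.

\begin{lemma}[proof in~\ref{app:params}]\label{lem:params}
We have $1\le\kappa\le\min\{1/p,\,e^{k^2/n}\}$, and in particular $\Nr\ge Lt$. Every $g:\{0,1\}^n\to\mathbb R$ satisfies
\begin{align}
(\E_{\Db}g-\E_{D_0}g)^2&\le\Delta\,\bigl(\E_{\Db}g^2+\E_{D_0}g^2\bigr),\label{eq:cs1}\\
(\E_{\Db}g-\E_{D_0}g)^2&\le p^2\bigl(e^{k^2/n}-1\bigr)\Var_{D_0}(g).\label{eq:cs2}
\end{align}
If $k\le\sqrt n$, then $\Nr=\Theta(n^2/k^2)$ and $\Nw=\Theta(n^3/(k^4t^2))$. If $k\ge4\sqrt{n\ln n}$, then $\Nr=\Theta(nt/k)$ and $\Nw=\Theta(n/(kt))$.
\end{lemma}

The lower bound is expressed through
\begin{equation}\label{eq:MLambda}
M:=\max\{1,L/N\},\qquad \Lambda:=\frac{\Nr}{NM^2}=\min\Bigl\{\frac{\Nr}{N},\ \frac N\kappa\Bigr\}.
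\end{equation}
Each block carries mass $1/L$, so $M$ is roughly the number of blocks needed to move a mean by $1/N$.

\subsection{Key lemmas: the effect of one block}

In this subsection, assume $L\ge50$ and put $q:=2\lfloor\log_{20}L\rfloor$. We begin with a crude form of biased hypercontractivity; sharp constants are due to Oleszkiewicz~\cite{Ole}.

\begin{lemma}[proof in~\ref{app:hyper}]\label{lem:hyper}
Let $z_1,\dots,z_n$ be independent $\mathrm{Bernoulli}(1/L)$ variables, and let $\xi_v=z_v-1/L$. For all real coefficients $c_T$,
\[
\Bigl\|\sum_{T\subseteq[n]}c_T\prod_{v\in T}\xi_v\Bigr\|_q^2\le\sum_{T\subseteq[n]}5^{-|T|}c_T^2 .
\]
\end{lemma}

To use this on a slice, we need the harmonic decomposition. Let $H_d$ be the span of the products $(x_{a_1}-x_{b_1})\cdots(x_{a_d}-x_{b_d})$ with $2d$ distinct indices, and let $H_0$ be the constants. Elements of $H_d$ are multilinear and homogeneous of degree $d$. They do not change when the same constant is added to every variable. Write $[h]^2$ for the sum of the squared coefficients of $h$.

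\begin{fact}[{\cite{Filmus}; \cite[Section 3]{FM}}]\label{fact:harm}
Every real function on slice $w$ is the restriction of a polynomial $\sum_{d\le\min\{w,n-w\}}h_d$ with $h_d\in H_d$. On every slice the spaces $H_d$ are mutually orthogonal, and each $h\in H_d$ satisfies
\[
\E_{|x|=w}\,h(x)^2=[h]^2\,\frac{(w)_d\,(n-w)_d}{(n)_{2d}} .
\]
\end{fact}

\begin{lemma}\label{lem:slice}
Let $w\ge n/4$, and let $f$ have mean $m_w$ and variance $\sigma_w^2$ on slice $w$. For a $k$-set $A$, define
$Y_w(A):=\E_{U_A}\bigl[f(x)\bigm| |x|=w\bigr]-m_w$. Then
\[
\E_AY_w=0,\qquad \E_AY_w^2\le\frac{4\sigma_w^2}{L},\qquad \E_AY_w^q\le(n+1)\,\sigma_w^q .
\]
\end{lemma}

\begin{proof}
Write $f=\sum_dh_d$ as in Fact~\ref{fact:harm}. Then $h_0=m_w$ and
\[
\sigma_w^2=\sum_{d\ge1}\omega_d[h_d]^2,\qquad\text{where }\omega_d:=\frac{(w)_d(n-w)_d}{(n)_{2d}}.
\]
We claim that
\[
\E_{U_A}\bigl[h_d(x)\bigm||x|=w\bigr]=\gamma_d\,h_d(\one_A),\qquad\text{where }\gamma_d:=\frac{(n-w)_d}{(n-k)_d}\le1 .
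\]
By linearity it suffices to check one product $\prod_j(x_{a_j}-x_{b_j})$. If some pair $\{a_j,b_j\}$ lies inside $A$, both sides vanish. If some pair lies outside $A$, the right side vanishes, and so does the left side by symmetry. Otherwise each pair has exactly one element outside $A$. The product then equals its value at $\one_A$ if $x$ is zero at these $d$ elements, and equals $0$ if not. The $n-w$ zeros of $x$ are placed uniformly outside $A$, so the first case has probability $\gamma_d$. This proves the claim.

Terms with $d>k$ vanish at $\one_A$. Thus $Y_w(A)=g(\one_A)$ for $g:=\sum_{1\le d\le k}\gamma_dh_d$, where absent terms are omitted. Fact~\ref{fact:harm} on slice $k$ gives $\E_AY_w=0$ and
\[
\E_AY_w^2=\sum_{1\le d\le k}\gamma_d\frac{(k)_d}{(w)_d}\,\omega_d[h_d]^2\le\frac kw\,\sigma_w^2\le\frac{4\sigma_w^2}L .
\]
For $d\le k\le n/50$ we also have
\[
\omega_d=\gamma_d\frac{(w)_d(n-k)_d}{(n)_{2d}}\ge\gamma_d\Bigl(\frac{(w-k)(n-2k)}{n^2}\Bigr)^d\ge5^{-d}\gamma_d^2 .
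\]
Let $z$ and $\xi$ be as in Lemma~\ref{lem:hyper}. Since $g(z)=g(\xi)$, that lemma yields
\[
\|g(z)\|_q^2\le\sum_{1\le d\le k}5^{-d}\gamma_d^2[h_d]^2\le\sigma_w^2 .
\]
Finally, $k$ is the most likely value of $|z|$, so $\Prb[|z|=k]\ge1/(n+1)$. Conditioning on this event gives the last bound.
\end{proof}

\begin{lemma}\label{lem:block}
Let $f$ be a query, and put $s:=\sqrt{\kappa\Var_{\Db}(f)}$. There is a function $Y$ on $k$-sets such that $|\E_{U_A}f-\E_Uf-Y(A)|\le e^{-n/8}$ for every $A$, and
\[
|Y|\le1,\qquad \E Y=0,\qquad \E Y^2\le4s^2/L,\qquad \E Y^q\le(n+1)s^q .
\]
\end{lemma}

\begin{proof}
Take $Y:=\sum_{w\ge n/4}\nu_1(w)Y_w$. Clearly $|Y|\le1$ and $\E Y=0$. By Hoeffding's inequality, the omitted weights have $\nu_1$-mass at most $e^{-n/8}$. Cauchy--Schwarz and the law of total variance give
\[
\sum_w\nu_1(w)\sigma_w\le\sqrt\kappa\,\Bigl(\sum_w\mu(w)\sigma_w^2\Bigr)^{1/2}\le s .
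\]
Now apply Lemma~\ref{lem:slice} and the triangle inequality for the norms $\|\cdot\|_2$ and $\|\cdot\|_q$.
\end{proof}

\subsection{Summing over disjoint blocks}

The blocks of a planting are dependent. The next inequality lets us treat them as independent at the price of a square root. It is due to Carlen, Lieb and Loss~\cite{CLL} for $k=1$, and follows from the work of Barthe et al.~\cite{BCLM} in general. We reproduce their semigroup argument in the appendix.

\begin{lemma}[proof in~\ref{app:bl}]\label{lem:bl}
Let $(S_1,\dots,S_j)$ be a uniformly random tuple of disjoint $k$-subsets of $[n]$. Every nonnegative function $g$ on $k$-sets satisfies
$\E\prod_{i=1}^jg(S_i)\le\bigl(\E_Ag(A)^2\bigr)^{j/2}$.
\end{lemma}

For $0<\eta\le1/10$, define
\[
\rho_\eta(N):=\sup_f\ \Prb_S\bigl[\,|\E_{D_S}f-\E_{\Db}f|>\eta\,\tau_{\Db}(f)\bigr],
\]
where $f$ ranges over all queries. This quantity is nondecreasing in $N$.

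\begin{lemma}\label{lem:conc}
Fix $\eps\in(0,1)$ and $0<\eta\le1/10$. There are $c,C>0$ such that the following holds for large $n$ and $k\le n^{1-\eps}$. If
\begin{equation}\label{eq:hyp}
\Lambda\ge\ln^4n,\qquad\text{or}\qquad\Lambda\ge C\ \text{ and }\ kt\le n^{1-\eps},
\end{equation}
then $\rho_\eta(N)\le\Lambda^{-cM\ln n}$.
\end{lemma}

\begin{proof}
Take $C=\max\{e^{64/\eps},16/\eta^2\}$. For large $n$ we have $L\ge50$, $q\ge(\eps/2)\ln n$, and $\Lambda\ge C$ in both cases of~\eqref{eq:hyp}. Hence $\Lambda^{q/8}\ge n^4$ and $N\le\Nr\le n^2$.

Fix a query $f$, and let $Y,s$ be as in Lemma~\ref{lem:block}. By~\eqref{eq:MLambda},
\[
u:=\frac\eta4\,L\,\tau_{\Db}(f)=\frac\eta4\max\bigl\{L/N,\ sM\sqrt\Lambda\bigr\}.
\]
In particular $u\ge s$, and $u\ge te^{-n/8}$ for large $n$. Since
\[
L\,(\E_{D_S}f-\E_{\Db}f)=\sum_{i=1}^t\bigl(\E_{U_{S_i}}f-\E_Uf\bigr),
\]
it suffices to bound the probability that $|\sum_iY(S_i)|>3u$. We may assume $s>0$, as otherwise $Y=0$.

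Put $y:=s\Lambda^{1/4}$ and $\cB:=\{A:|Y(A)|>y\}$. By Markov's inequality,
\[
\delta:=\Prb[A\in\cB]\le(n+1)\Lambda^{-q/4}\le n^{-2}\Lambda^{-q/8}.
\]
Write $Y=Y\one_{\cB}+Z+a$, where $a:=\E[Y\one_{\cB^c}]$ and $Z:=Y\one_{\cB^c}-a$. As $\E Y=0$ and $\E Y^2\le s^2$, we have $t|a|=t|\E Y\one_{\cB}|\le ts\sqrt\delta\le u$. It remains to show that each of the other two parts contributes at most $u$, except with the claimed probability.

\smallskip
\noindent\emph{Large values.} Since $|Y|\le1$, the first part can exceed $u$ in absolute value only if at least $j:=\lfloor u\rfloor+1$ blocks lie in $\cB$. Note that $j\ge\max\{1,\eta L/(4N)\}\ge\eta M/4$. By a union bound and Lemma~\ref{lem:bl}, this has probability at most
\[
t^j\delta^{j/2}\le\Lambda^{-qj/16}\le\Lambda^{-\eps\eta M(\ln n)/128}.
\]

\noindent\emph{Small values.} We have $\E Z=0$, $|Z|\le2y$ and $\E Z^2\le4s^2/L$. Let $\ell:=\frac15\ln(\sqrt\Lambda/p)$. Apply Lemma~\ref{lem:bl} to $g=e^{\pm\ell Z/y}$, and use $e^z\le1+z+z^2e^{|z|}$ and $\ell^2\le e^\ell$. This gives
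\[
\E\exp\Bigl(\pm\frac\ell y\sum_iZ(S_i)\Bigr)
\le\Bigl(1+\frac{16\,\ell^2e^{4\ell}}{L\sqrt\Lambda}\Bigr)^{t/2}
\le\exp\Bigl(\frac{8p\,e^{5\ell}}{\sqrt\Lambda}\Bigr)=e^8 .
\]
Since $u/y\ge\eta M\Lambda^{1/4}/4$, it follows that
\[
\Prb\Bigl[\Bigl|\sum_iZ(S_i)\Bigr|>u\Bigr]\le2e^8\exp\Bigl(-\frac\eta{20}\,M\Lambda^{1/4}\ln\frac{\sqrt\Lambda}p\Bigr).
\]
In the first case of~\eqref{eq:hyp}, use $\Lambda^{1/4}\ge\ln n$ and $\ln(\sqrt\Lambda/p)\ge\frac12\ln\Lambda$. In the second, use $\Lambda^{1/4}\ge\frac14\ln\Lambda$ and $\ln(\sqrt\Lambda/p)\ge\eps\ln n$. Either way the probability is at most $2e^8\Lambda^{-\eps\eta M(\ln n)/80}$.

Adding the two bounds proves the lemma with $c=\eps\eta/200$.
\end{proof}

\subsection{SQ lower bound}

One issue remains: the tolerance of the oracle depends on the variance under $D_S$, which could be smaller than the variance under $\Db$. We control it by applying concentration to a second query.

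\begin{lemma}\label{lem:oracle}
Let $0<\eta\le1/10$, let $2\le k\le n/2$, and let $n$ be large. Then $\Qr$ and $\Qt$ are at least $1/(20\rho_\eta(N))$. So is $\Qd$, provided that every query $f$ satisfies
\begin{equation}\label{eq:overlap}
|\E_{\Db}f-\E_{D_0}f|\le\tau_{D_0}(f)+(1-3\eta)\,\tau_{\Db}(f).
\end{equation}
\end{lemma}

\begin{proof}
Fix a query $f$. Write $\rho=\rho_\eta(N)$, $m=\E_{\Db}f$, $\sigma^2=\Var_{\Db}(f)$ and $\tau=\tau_{\Db}(f)$. The function $h=(f-m)^2$ is also a query. It has $\Var_{\Db}(h)\le\E_{\Db}h=\sigma^2$, so $\tau_{\Db}(h)\le\tau$. With probability at least $1-2\rho$ over $S$, therefore,
\[
|\E_{D_S}f-m|\le\eta\tau\qquad\text{and}\qquad|\E_{D_S}h-\sigma^2|\le\eta\tau .
\]
On this event, $\tau_{D_S}(f)\ge(1-2\eta)\tau$. This is immediate if $\sigma^2\le1/N$, since then $\tau=1/N$. Otherwise $\tau=\sigma/\sqrt N\le\sigma^2\le\sigma$, and
\[
\Var_{D_S}(f)=\E_{D_S}h-(\E_{D_S}f-m)^2\ge(1-\eta-\eta^2)\sigma^2\ge(1-2\eta)^2\sigma^2 .
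\]
So on this event, every number within $(1-3\eta)\tau$ of $m$ is a valid answer for $D_S$.

Choose such a number $v(f)$ for each $f$, independently of $S$. For recovery and testing, take $v(f)=m$. For detection, use~\eqref{eq:overlap} to choose one that is also valid for $D_0$. Let the oracle for $D_S$ return $v(f)$ whenever it is valid, and $\E_{D_S}f$ otherwise.

Consider an algorithm making at most $1/(20\rho)$ queries, and fix its random bits. Its run on the answers $v(\cdot)$ does not depend on $S$. By a union bound over the queries in that run, the actual run on $D_S$ is identical with probability at least $9/10$ over $S$. In either decision task, the acceptance probabilities on the null and on a random $D_S$ thus differ by at most $1/10$. In recovery, the output is a block with probability at most $1/10+t/\binom nk<2/3$. The algorithm fails in each case.
\end{proof}

\begin{theorem}[SQ lower bound]\label{thm:lower}
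For every $\eps\in(0,1)$ there are $c,C>0$ such that the following holds for large $n$. Suppose that $2\le k\le n^{1-\eps}$, $kt\le n$, and~\eqref{eq:hyp} holds. Then
\[
\Qr,\ \Qt\ \ge\ \exp\bigl(c\,M\ln\Lambda\,\ln n\bigr).
\]
If also $N\le\Nw/4$, then the same bound holds for $\Qd$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:conc} and~\ref{lem:oracle} with $\eta=1/10$. We only need to check that $N\le\Nw/4$ implies~\eqref{eq:overlap}. Let $\beta$ be the left side of~\eqref{eq:overlap}. Applying~\eqref{eq:cs1} to $f$ minus the average of its two means gives
\[
\beta^2\le\Delta\bigl(\Var_{D_0}(f)+\Var_{\Db}(f)+\beta^2/2\bigr).
\]
Since $\Delta\le1/(4N)\le1/4$, we get $\beta^2\le\frac27(\tau_{D_0}(f)+\tau_{\Db}(f))^2$. This suffices, as $\sqrt{2/7}<7/10$.
\end{proof}

\begin{remark}\label{rem:sda}
The statistical dimension used in~\cite{FGRVX,MR}, for the family of all plantings relative to $D_0$, cannot give the exponential cases of Theorem~\ref{thm:lower}. As computed in~\cite{MR}, the correlation of $D_S$ and $D_{S'}$ is $L^{-2}\sum_{i,j}(2^{|S_i\cap S'_j|}-1)$. Suppose $k\ge r:=\lceil\log_2(L^2+2)\rceil$, and fix an $r$-set $T$. The plantings with $T\subseteq S_1$ make up at least an $n^{-r}$ fraction of the family, and any two of them have correlation greater than $1$. The dimension is therefore at most $n^{O(\log n)}$ at every correlation level up to $1$.
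\end{remark}

\section{Matching SQ Algorithms and the Phase Diagram}\label{sec:upper}

\subsection{Three algorithms}

The first algorithm looks only at row weights. The second compares pairs of columns, weighting each row by the probability that it is planted given its weight.

\begin{lemma}[proof in~\ref{app:upper}]\label{lem:weight}
If $N>4\Nw$, then one query solves detection.
\end{lemma}

\begin{lemma}[proof in~\ref{app:upper}]\label{lem:pairs}
Let $2\le k\le n/2$ and let $n$ be large. If $N\ge100\Nr$, then $\binom n2$ queries solve detection and recover all blocks.
\end{lemma}

The third extends the enumeration of conjunctions in~\cite{FGRVX}. One block may be too light to register, so we test many guesses in a single disjunction.

\begin{lemma}\label{lem:dnf}
Let $n$ be large, let $k\ge r:=\lceil\log_2n\rceil$, and suppose $J:=\lceil49L/N\rceil\le t$. Then $n^{rJ}$ nonadaptive queries solve detection. On input $D_S$, they also yield a planting that contains all but at most $J-1$ of the blocks of $S$.
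\end{lemma}

\begin{proof}
Ask every query of the form $f=\bigvee_{j=1}^J\bigwedge_{v\in T_j}x_v$ with $|T_1|=\dots=|T_J|=r$. If all answers are valid for $D_0$, report the null. Otherwise output any planting $S'$ for which all answers are valid.

Suppose that the input is $D_S$ and that $J$ of its blocks, say $S_1,\dots,S_J$, are not blocks of a planting $S'$. Each such $S_j$ contains either a point outside all blocks of $S'$ or two points in different blocks of $S'$. So we can choose an $r$-set $T_j\subseteq S_j$ that lies in no block of $S'$. For the corresponding query, $a:=\E_{D_S}f\ge J/L$.

The numbers $|T_j\cap S'_i|$ are at most $r-1$, and their sum over $i$ is at most $r$. Since $(2^z-1)/z$ is increasing, for large $n$ we have
\[
\E_{D_{S'}}\prod_{v\in T_j}x_v=2^{-r}\Bigl(1+\frac1L\sum_i\bigl(2^{|T_j\cap S'_i|}-1\bigr)\Bigr)\le\frac1{kL}+\frac r{2(r-1)L}\le\frac2{3L}.
\]
Thus $\E_{D_{S'}}f\le2a/3$. Both tolerances are at most $\max\{1/N,\sqrt{a/N}\}\le a/7$, because $aN\ge49$. Hence no answer to $f$ is valid for both $D_S$ and $D_{S'}$, and $S'$ is not output.

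For any $r$-sets $T_j\subseteq S_j$ we also have $\E_{D_0}f\le J2^{-r}\le2a/3$, so by the same argument the null is not reported. Finally, $S$ itself is always an eligible output.
\end{proof}

\subsection{The phase diagram}

\begin{theorem}[phase diagram]\label{thm:phase}
Fix $\eps\in(0,1)$. Let $\log_2n\le k\le n^{1-\eps}$ and $kt\le n$. As $n\to\infty$, the following hold, with implied constants depending only on $\eps$.
\begin{enumerate}[leftmargin=2em]
\item If $N\le n/(kt)$, then $\Qr=\infty$.
\item If $n^{1+\eps}/(kt)\le N\le n^{-\eps}\Nr$, then $\ln\Qr=\Theta\bigl((1+\frac n{kN})\ln^2n\bigr)$.
\item If $N\le\Nr/\ln^4n$, or if $N=o(\Nr)$ and $kt\le n^{1-\eps}$, then $\Qr=n^{\omega(1)}$.
\item If $N\ge100\Nr$, then $\Qr\le n^2$.
\end{enumerate}
If $N\le\Nw/4$, then all four statements also hold for $\Qd$. If $N>4\Nw$, then $\Qd=1$.
\end{theorem}

\begin{proof}
(1) We have $|\E_{D_S}f-\E_{D_0}f|\le p\le1/N$, so the oracle may always answer $\E_{D_0}f$.

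(2) Here $\Nr/N\ge n^\eps$ and $N/\kappa\ge Np\ge n^\eps$. Thus $\Lambda\ge n^\eps$, and Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, note that $49L/N\le49tn^{-\eps}$, so Lemma~\ref{lem:dnf} applies. A random block of its output is a block of $S$ with probability at least $1-(J-1)/t\ge1-49n^{-\eps}$.

(3) By passing to subsequences, we may assume that $\Nr/L$ is bounded or tends to infinity. If it is bounded, then so is $t\le\Nr/L$. In that case $N=o(\Nr)$ gives $N\le L/t$ eventually, and (1) applies.

Otherwise put $N'=\max\{N,L\}$. The value of $\Lambda$ at $N'$ is $\Nr/N'$, which tends to infinity. If $kt\le n^{1-\eps/2}$, the second case of~\eqref{eq:hyp} holds with $\eps/2$ in place of $\eps$. If $kt>n^{1-\eps/2}$, then $\Nr/L\ge t\ge n^{\eps/2}$ and $\Nr/N\ge\ln^4n$, so the first case holds. Therefore $\rho_{1/10}(N)\le\rho_{1/10}(N')=n^{-\omega(1)}$, and Lemma~\ref{lem:oracle} applies.

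(4) This is Lemma~\ref{lem:pairs}.

The same arguments cover detection when $N\le\Nw/4$, since~\eqref{eq:overlap} then holds with $\eta=1/10$. The last statement is Lemma~\ref{lem:weight}.
\end{proof}

\subsection{The conjectured threshold}

For a square matrix, the constant-factor gap in the detection threshold can be closed. The constant $2$ below reflects the definition of the oracle, which may err by one tolerance under each hypothesis.

\begin{theorem}[detection threshold]\label{thm:square}
Fix $\eps\in(0,1)$. Let $N=n$, $k\to\infty$, $k=o(\sqrt n)$ and $kt\le n$. For large $n$,
\[
tk^2\le(2-\eps)n\ \Longrightarrow\ \Qd\ge n^{\Omega(\log(n/k^2))},
\qquad\quad
tk^2\ge(2+\eps)n\ \Longrightarrow\ \Qd=1 .
\]
\end{theorem}

\begin{proof}
Suppose $tk^2\le(2-\eps)n$. By~\eqref{eq:cs2},
\[
|\E_{\Db}f-\E_{D_0}f|\le(1+o(1))\frac{tk^2}n\sqrt{\frac{\Var_{D_0}(f)}n}\le(2-\eps+o(1))\,\tau_{D_0}(f).
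\]
Since $\Db\ge(1-p)D_0$ and $p\le2/k\to0$, we have $\tau_{\Db}(f)\ge(1-o(1))\tau_{D_0}(f)$. So~\eqref{eq:overlap} holds with $\eta=\eps/10$. Also $M=1$ and $\Lambda\ge n/(ek^2)\to\infty$. If $k\le n^{1/4}$ then $\Lambda\ge\ln^4n$, and otherwise $kt\le2n^{3/4}\le n^{4/5}$. Lemma~\ref{lem:conc}, with $1/5$ in place of $\eps$, and Lemma~\ref{lem:oracle} now give the lower bound.

Suppose $tk^2\ge(2+\eps)n$. Let $z=(2|x|-n)/\sqrt n$ and $B=\ln n$, and let $\psi(z)$ be $z$ clipped to $[-B,B]$. Ask the query $(\psi(z)+B)/(2B)$. Under $D_0$, the mean of $\psi(z)$ is $0$. Under $U_A$, we have $z=z'+\lambda$, where $\lambda=k/\sqrt n=o(1)$ and $z'$ is symmetric with variance at most $1$. Therefore
\[
\E_{U_A}\psi(z)=\E[\psi(z'+\lambda)-\psi(z')]\ge\lambda\,\Prb[|z'|\le B-1]=(1-o(1))\lambda .
\]
The means of $\psi(z)$ under $D_S$ and $D_0$ thus differ by at least $(1-o(1))p\lambda\ge(2+\eps-o(1))/\sqrt n$. Both variances are at most $1+\lambda^2$. On the scale of $\psi$, each tolerance is then at most $\max\{2B/n,(1+o(1))/\sqrt n\}$. The two intervals of valid answers are disjoint.
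\end{proof}

\section{A Gap Between Statistical Queries and Samples}\label{sec:gap}

We now let the algorithm see independent rows. Call two rows $x,x'$ \emph{linked} if
\[
\sum_{v=1}^n(2x_v-1)(2x'_v-1)>k/2 .
\]

\begin{lemma}[proof in~\ref{app:gap}]\label{lem:link}
Fix $\eps>0$ and let $8\sqrt{n\ln n}\le k\le n^{1-\eps}$. Draw at most $\sqrt{n\ln n}$ independent rows. Under $D_S$, with probability $1-o(1)$, the linked pairs are exactly the pairs drawn from a common component $U_{S_i}$. Under $\Db$, with probability $1-o(1)$, no pair is linked.
\end{lemma}

\begin{theorem}[separation]\label{thm:gap}
Fix $\eps\in(0,1)$. Let $k\ge8\sqrt{n\ln n}$, $t\ge n^\eps$ and $kt\le n$, with $n$ large.
\begin{enumerate}[leftmargin=2em]
\item A polynomial-time algorithm recovers all blocks from $\lceil6L\ln n\rceil$ rows, with probability $1-o(1)$.
\item A polynomial-time algorithm solves weight-matched testing from $\lceil3L/\sqrt t\,\rceil$ rows, with probability at least $4/5$.
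\item For every $N\le Lt^{1-\eps}$, both $\Qr$ and $\Qt$ are $n^{\Omega(\log n)}$. For $N=\lceil3L/\sqrt t\,\rceil$, we have $\Qt\ge\exp(\Omega(\sqrt t\log^2n))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both sample sizes are at most $\sqrt{n\ln n}$, and $k\le n/t\le n^{1-\eps}$, so Lemma~\ref{lem:link} applies.

(1) Let $R=\lceil6L\ln n\rceil$. For each connected group of at least two linked rows, output the columns in which all of them equal $1$. A given block receives fewer than two rows with probability at most $(1+R/L)(1-1/L)^{R-1}=O(n^{-5})$. For $v\notin S_i$, the probability that no row drawn from $U_{S_i}$ has $x_v=0$ is $(1-\frac1{2L})^R\le n^{-3}$. A union bound over $i$ and $v$ finishes the proof.

(2) Report a planting if some pair of rows is linked. Under $\Db$ this happens with probability $o(1)$. Under $D_S$, the number of planted rows is binomial with mean at least $3\sqrt t$, so it is at least $2\sqrt t+1$ with probability $1-o(1)$. The chance that $j\ge2\sqrt t+1$ planted rows all come from different blocks is at most $\exp(-\binom j2/t)\le e^{-2}<1/5$.

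(3) At $N=Lt^{1-\eps}$ we have $M=1$ and $\Lambda=\Nr/N\ge t^\eps\ge n^{\eps^2}$. Decreasing $N$ only weakens the oracle. At $N=\lceil3L/\sqrt t\,\rceil$ we have $M=\Theta(\sqrt t)$ and $\Lambda=N/\kappa\ge Np\ge\sqrt t$. Both bounds follow from Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
The gap concerns matrices with far fewer rows than columns. In the range of Theorem~\ref{thm:gap} we have $\Nr\le L^2=o(n)$, so at $N=n$ statistical queries recover the planting as well. The theorem therefore does not cast doubt on the $\sqrt n$ barrier for square matrices.
\end{remark}

\appendix

\section{Technical Lemmas for Section~\ref{sec:lower}}

\subsection{Sizes of the thresholds}\label{app:params}

\begin{proof}[Proof of Lemma~\ref{lem:params}]
Cauchy--Schwarz gives $\kappa\ge1$, and $\mu\ge p\nu_1$ gives $\kappa\le1/p$. For independent $k$-sets $A,A'$, counting their common subsets gives
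\[
\sum_w\frac{\nu_1(w)^2}{\nu_0(w)}=\sum_x\frac{U(x)^2}{D_0(x)}=\E\,2^{|A\cap A'|}=\sum_j\binom kj\frac{(k)_j}{(n)_j}\le\Bigl(1+\frac kn\Bigr)^k\le e^{k^2/n}.
\]
By convexity of $z\mapsto1/z$, it follows that $\kappa\le(1-p)e^{k^2/n}+p\le e^{k^2/n}$. It also follows that
\begin{equation}\label{eq:chi}
\Delta\le\sum_w\frac{(\mu(w)-\nu_0(w))^2}{\nu_0(w)}\le p^2\bigl(e^{k^2/n}-1\bigr).
\end{equation}
Because $\Db$ and $D_0$ are uniform on slices, both $\Delta$ and the middle sum in~\eqref{eq:chi} equal the corresponding sums over rows $x$. Cauchy--Schwarz applied to $\sum_x(\Db(x)-D_0(x))g(x)$ now gives~\eqref{eq:cs1}. After centering $g$ under $D_0$, it also gives~\eqref{eq:cs2}.

Let $k\le\sqrt n$. Then $1\le\kappa\le e$. Take $g=|x|-n/2$ in~\eqref{eq:cs1}. The left side is $(pk/2)^2$, while $\E_{D_0}g^2=n/4$ and $\E_{\Db}g^2\le(n+k^2)/4\le n/2$. So $\Delta\ge p^2k^2/(3n)$. With~\eqref{eq:chi}, this shows that $\Delta=\Theta(p^2k^2/n)=\Theta(k^4t^2/n^3)$.

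Let $k\ge4\sqrt{n\ln n}$, and put $W=\{w:w\ge n/2+k/4\}$. By Hoeffding's inequality, $\nu_0(W)$ and $1-\nu_1(W)$ are at most $e^{-k^2/(8n)}\le n^{-2}=o(p)$. Cauchy--Schwarz gives $\kappa\ge\nu_1(W)^2/\mu(W)=(1-o(1))/p$, so $\Nr=(1+o(1))Lt$. Taking $g=\one\{|x|\in W\}$ in~\eqref{eq:cs1} gives $\Delta\ge(1-o(1))p$. In the other direction, $\Delta\le\sum_w|\mu(w)-\nu_0(w)|\le2p$.
\end{proof}

\subsection{Hypercontractivity}\label{app:hyper}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
We have $\E\xi_v=0$, and $|\E\xi_v^j|\le1/L$ for $j\ge2$. The choice of $q$ ensures that $q\ge2$ is even and that $2^q/L\le5^{-q/2}$. For real $a,b$ and $m=\max\{|a|,|b|\}$, the binomial theorem gives
\[
\E(a+b\xi_v)^q\le a^q+\frac{2^q}L\,b^2m^{q-2}\le a^q+\frac{b^2}5\Bigl(\frac{m^2}5\Bigr)^{q/2-1}\le\Bigl(a^2+\frac{b^2}5\Bigr)^{q/2}.
\]
The last step uses that $a^2+b^2/5$ is at least $a^2$ and at least $m^2/5$.

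Now write the polynomial as $g_0+\xi_ng_1$, where $g_0$ and $g_1$ do not involve $\xi_n$. Averaging over $\xi_n$ first, we get
\[
\|g_0+\xi_ng_1\|_q^2\le\|g_0^2+g_1^2/5\|_{q/2}\le\|g_0\|_q^2+\|g_1\|_q^2/5 .
\]
The lemma follows by induction on the number of variables.
\end{proof}

\subsection{The inequality for disjoint blocks}\label{app:bl}

\begin{proof}[Proof of Lemma~\ref{lem:bl}]
By continuity we may assume $g>0$. Let $\pi$ range over the transpositions of $[n]$. For $\theta\ge0$, define functions $\varphi_\theta$ on $k$-sets by
\[
\varphi_0=g^2,\qquad\partial_\theta\varphi_\theta(A)=\sum_\pi\bigl(\varphi_\theta(\pi A)-\varphi_\theta(A)\bigr).
\]
This is the semigroup of an irreducible symmetric Markov chain. Hence $\varphi_\theta$ stays positive and converges to the constant $\E g^2$.

For $S=(S_1,\dots,S_j)$, put $\Phi_\theta(S)=\prod_{i=1}^j\sqrt{\varphi_\theta(S_i)}$. A transposition changes at most two of the sets $S_i$. The inequality $\frac12((a-1)+(b-1))\ge\sqrt{ab}-1$ therefore gives
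\[
\partial_\theta\Phi_\theta(S)=\Phi_\theta(S)\sum_\pi\frac12\sum_{i=1}^j\Bigl(\frac{\varphi_\theta(\pi S_i)}{\varphi_\theta(S_i)}-1\Bigr)\ge\sum_\pi\bigl(\Phi_\theta(\pi S)-\Phi_\theta(S)\bigr).
\]
The right side has mean zero, since $\pi S$ has the same law as $S$. So $\E\Phi_\theta$ is nondecreasing. It starts at $\E\prod_ig(S_i)$ and converges to $(\E g^2)^{j/2}$.
\end{proof}

\section{Technical Lemmas for Sections~\ref{sec:upper} and~\ref{sec:gap}}

\subsection{SQ algorithms}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Ask $f(x)=\mu(|x|)/(\mu(|x|)+\nu_0(|x|))$. Since $f-\frac12=\frac{\mu-\nu_0}{2(\mu+\nu_0)}$, every $S$ satisfies
\[
\E_{D_S}f-\E_{D_0}f=\frac\Delta2,\qquad\E_{D_S}\bigl(f-\tfrac12\bigr)^2+\E_{D_0}\bigl(f-\tfrac12\bigr)^2=\frac\Delta4 .
\]
Each tolerance is at most $\max\{1/N,\sqrt{\Delta/(4N)}\}<\Delta/4$. Comparing the answer with $\E_{D_0}f+\Delta/4$ decides the problem.
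\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Let $\phi(w)=p\nu_1(w)/\mu(w)\in[0,1]$ for $w\ge k$, and let $\phi(w)=0$ otherwise. Then $\E_{\nu_1}\phi=p\kappa$ and $\E_\mu\phi^2=p^2\kappa$. We also have $(\nu_1-\nu_0)(\phi^2-p^2)\ge0$ pointwise. Summing over $w$ gives $\E_{\nu_0}\phi^2\le\E_{\nu_1}\phi^2$, and hence $\E_{\nu_0}\phi^2\le\E_\mu\phi^2$.

For each pair $u\ne v$, ask $f_{uv}(x)=\phi(|x|)\,\one\{x_u\ne x_v\}$. Put $\zeta:=p\kappa/L$. Under $D_0$ and under every $D_S$, the tolerance is at most
\[
\max\bigl\{1/N,\ p\sqrt{\kappa/N}\bigr\}\le\zeta/10,
\]
where we used $N\ge100L^2/\kappa$ and $p\ge1/L$.

Let $e_j=\E_{U_A}f_{uv}$ when $|A\cap\{u,v\}|=j$. Clearly $e_2=0$. Outside a set of weights of $\nu_1$-mass at most $2n^{-2}=o(p\kappa)$, we have $|w-(n+k)/2|\le\sqrt{n\ln n}$. Given such a weight, the zeros form a uniformly random subset of $[n]\setminus A$ of density $1/2+o(1)$. So for $j\in\{0,1\}$, the conditional probability that $x_u\ne x_v$ is $1/2+o(1)$. Hence $e_0$ and $e_1$ both equal $(1/2+o(1))p\kappa$. Now
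\[
\E_{D_S}f_{uv}=(1-p)\E_{D_0}f_{uv}+pe_0+\frac1L\sum_{i=1}^t\bigl(e_{|S_i\cap\{u,v\}|}-e_0\bigr).
\]
The first two terms are known and do not depend on $u$, $v$ or $S$. The sum has at most two nonzero terms. The last term thus equals $-(1/2+o(1))\zeta$ if $u$ and $v$ share a block, and is $o(\zeta)$ otherwise. So the answers reveal which pairs share a block, and this determines all blocks.

For detection, note that under $D_S$ some two answers differ by at least $(3/10-o(1))\zeta$. Under $D_0$ all the means are equal, so any two answers differ by at most $2\zeta/10$.
\end{proof}

\subsection{Linked rows}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Condition on the sets $A,A'$ of coordinates forced to $1$ in two rows, taking the empty set for a row drawn from $D_0$. The sum that defines a link equals $|A\cap A'|$ plus a sum of at most $n$ independent uniform signs. By Hoeffding's inequality, the latter has absolute value below $k/4$, except with probability at most $2e^{-k^2/(32n)}\le2n^{-2}$.

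Under $D_S$, we have $|A\cap A'|=k$ for rows from a common component $U_{S_i}$, and $|A\cap A'|=0$ otherwise. Under $\Db$, we have $\Prb[|A\cap A'|\ge k/4]\le2^kL^{-k/4}\le n^{-2}$ for large $n$. A union bound over the at most $n\ln n$ pairs proves both statements.
\end{proof}

\end{document}
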